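# Is the Distinctness Axiom Needed? Consistent, Continuous and Local Rules for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules are studied that select a vector from every feasible set defined by linear constraints. The permissible vectors are all $n$-vectors or the positive ones ($n\ge3$), or the positive probability vectors ($n\ge5$). Csiszár (1991) proved that consistency, continuity, locality and a technical distinctness axiom force such a rule to minimize a sum of smooth functions of the coordinates, and left open whether distinctness can be removed. We remove it, and weaken continuity and locality as well. With or without a prior guess, the resulting rules are exactly those that minimize a function from a specified class of separable, strictly quasiconvex, possibly nonsmooth functions. The bounds on $n$ cannot be lowered. If transitivity or composition consistency is added, distinctness follows from the other postulates. Hence the corresponding derivations of Bregman's divergences, least squares and maximum entropy do not need it.

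*Key words and phrases.* Linear constraints, logically consistent inference, maximum entropy, nonsmooth distance, projection rule, selection rule.

## 1. Introduction

In a linear inverse problem, an unknown vector is known only to satisfy a system $Av=b$, and one solution must be chosen, perhaps with the help of a prior guess $u$. The usual practice is to minimize a function such as the Euclidean distance or the $I$-divergence from $u$. One would like to know why anything should be minimized, and why it should be a sum of terms each involving a single coordinate.

Theorem 1 of Csiszár (1991) answers both questions by means of four axioms. Three of them, consistency, continuity and locality, have a clear meaning for inference. The fourth, distinctness, requires different hyperplanes to yield different selections, unless both contain the vector that would be selected without constraints. Csiszár called this axiom technical and wished to dispense with it (see the discussion following his Definition 2). It is, however, the basis of his proof, since it attaches to each point a unique normal direction that later becomes a gradient. It also excludes reasonable methods, such as sparse reconstruction by minimizing a sum of $\ell_1$ and quadratic terms.

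In this paper we determine all rules that satisfy the other three axioms. Continuity is assumed only for a single constraint, and locality only when all but two coordinates (three, for probability vectors) are known exactly. In the dimensions considered by Csiszár, every such rule still minimizes a sum of functions of the coordinates, but these may have corners. For probability vectors, the exact characterization involves a condition at the vertices of the simplex. Example 2 shows that this condition is also needed in the converse half of the original theorem.

The main new step is Lemma 2. In dimension at least three, consistency and continuity alone imply that the normal direction is unique at almost every point. Locality then gives functional equations valid almost everywhere, and these can be solved and integrated.

The postulates are given in Section 2 and the results in Section 3. Section 4 contains the lemmas, and Section 5 the proofs of the theorems.

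Our framework is Csiszár's, as is the idea of separating variables by comparing components of normal vectors. Other axiomatic treatments of maximum entropy include Shore and Johnson (1980) and Paris and Vencovská (1990); see the survey of Csiszár (2008). Trésor, van de Laar and de Vries (2026) obtain $f$-divergences without differentiability, working with preorders on measures and with consistency under coarse-graining. Neither is assumed here. The closest analog of Theorem 1 known to us is due to Lensberg (1987), who showed that Pareto optimal, continuous and bilaterally stable solutions of collective choice problems have an additively separable representation; see also Peters and Wakker (1991). There, Pareto optimality prescribes directions of improvement. For affine feasible sets no such directions are given, and Lemma 2 has to supply them. The link between distinctness and smoothness in Theorem 1(iv) has a counterpart in demand theory [Diasakos and Gerasimou (2022)].

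## 2. Preliminaries, postulates

Let $R_+=(0,\infty)$ and $\Delta_n=\{v\in R_+^n:\sum v_i=1\}$. The basic set $S$ is $R^n$, $R_+^n$ or $\Delta_n$, and $V$ is accordingly $R$, $R_+$ or $(0,1)$. Put

$$r=1,\quad T=R^n\qquad\text{if }S=R^n\text{ or }R_+^n,$$
$$r=2,\quad T=\Big\{d\in R^n:\sum d_i=0\Big\}\qquad\text{if }S=\Delta_n.$$

**Except in Theorem 3, we assume $n\ge 2r+1$.** Thus $\dim T\ge r+2\ge3$.

Let $\mathscr L$ be the family of nonempty intersections of $S$ with affine subspaces. Among its members are the *hyperplanes* and *lines*

$$H(a,v)=\{w\in S:a\cdot(w-v)=0\},\qquad \ell(v,d)=S\cap(v+Rd),$$

where $v\in S$ and $a,d\in T\setminus\{0\}$. For a set $J$ of indices, write $v_J=(v_i)_{i\in J}$, $S_J=\{v_J:v\in S\}$ and $T_J=\{d\in T:d_i=0\text{ for }i\notin J\}$. If $|J|\le r+2$, then $S_J$ is an open convex subset of $R^J$. The unit vectors are denoted by $e_i$. "Almost every" (a.e.) refers to Lebesgue measure of the appropriate dimension.

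**Definition 1.** A *selection rule* assigns to each $L\in\mathscr L$ a point $\Pi(L)\in L$. We write $v^0=\Pi(S)$. The rule is *generated* by $F$ if $\Pi(L)$ is always the unique minimizer of $F$ on $L$. A *projection rule* is a family of selection rules $\Pi(\cdot|u)$, $u\in S$, with $\Pi(L|u)=u$ whenever $u\in L$. It is generated by $F(v|u)$ if each $\Pi(\cdot|u)$ is generated by $F(\cdot|u)$.

**Definition 2.** A selection rule is *weakly regular* if:

1. (consistency) $L'\subset L$ and $\Pi(L)\in L'$ imply $\Pi(L')=\Pi(L)$;
2. $\Pi(H(a,v))$ is a continuous function of $(a,v)$.

A projection rule is weakly regular if every $\Pi(\cdot|u)$ is.

**Definition 3.** A selection rule is *weakly local* if, whenever $|J|\le r+1$ and $0\ne d\in T_J$, the vector $\Pi(\ell(v,d))_J$ depends on $v$ only through $v_J$. A projection rule is weakly local if, for such $J$ and $d$, the vector $\Pi(\ell(v,d)|u)_J$ depends on $(v,u)$ only through $(v_J,u_J)$.

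For comparison, a rule is *regular* in Csiszár's sense if it is consistent and satisfies two further axioms:

- *Continuity:* $\Pi$ is continuous on the members of $\mathscr L$ of each fixed dimension.
- *Distinctness:* two different hyperplanes have the same selection only if both contain $v^0$.

It is *local* if, for every $J$ and every $L\in\mathscr L$ that is the product of a set $L_0$ of values of $v_J$ and a set of values of the other coordinates, $\Pi(L)_J$ depends only on $L_0$ (and on $u_J$). Regular, local rules are clearly weakly regular and weakly local. No dependence on $u$, continuous or even measurable, is postulated.

Two more of Csiszár's postulates will be considered.

**Definition 4.** (i) A projection rule is *transitive* if $\Pi(L'|u)=\Pi(L'|\Pi(L|u))$ whenever $L'\subset L$. (This is his subspace transitivity.)

(ii) Let the coordinates be arranged in an $m_1\times m_2$ array, where $m_1,m_2\ge2$ and $n=m_1m_2$. Call $v$ *decomposable* if $v_{ij}=s_i+t_j$ in the case $S=R^n$, or $v_{ij}=s_it_j$ in the other cases. Let $L_v$ consist of the elements of $S$ with the same row and column sums as $v$. A selection rule is *composition-consistent* if $\Pi(L_v)=v$ for all decomposable $v$. A projection rule is composition-consistent if $\Pi(\cdot|u)$ is so for all decomposable $u$.

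The $I$-divergence is $I(v\|u)=\sum_i\big(v_i\log(v_i/u_i)-v_i+u_i\big)$.

## 3. Statement of results

A function $F$ is *strictly quasiconvex* if $F(w)<\max(F(v),F(v'))$ for every $w$ strictly between distinct points $v$ and $v'$. A locally Lipschitz function $f$ on $R_+$ or $(0,1)$ is *steep* if $f'(x)\to-\infty$ as $x\to0$ outside a null set.

**Definition 5.** Real functions $f_1,\dots,f_n$ on $V$, with

$$F(v)=\sum_{i=1}^n f_i(v_i),\tag{3.1}$$

form an *admissible $n$-tuple with 0 at* $v^0\in S$ if $f_i(v_i^0)=0$ for all $i$ and the following holds.

(a) If $S=R^n$ or $R_+^n$: each $f_i$ is convex with unique minimizer $v_i^0$, and at most one $f_i$ fails to be strictly convex. If $S=R_+^n$, each $f_i$ is also steep.

(b) If $S=\Delta_n$: each $f_i$ is locally Lipschitz and steep, and $F$ is nonnegative and strictly quasiconvex on $S$. Moreover, $F$ attains a minimum on every line that has a vertex of the simplex as an endpoint.

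The vertex condition in (b) holds automatically if each $f_i'$ is bounded below near 1, for instance if the $f_i$ are convex. Indeed, steepness then makes $F$ increase toward the vertex.

**Theorem 1.** *Let $n\ge3$ if $S=R^n$ or $R_+^n$, and $n\ge5$ if $S=\Delta_n$.*

(i) *A selection rule is weakly regular and weakly local if and only if it is generated by (3.1) for an admissible $n$-tuple with 0 at $v^0=\Pi(S)$. Every admissible $n$-tuple generates such a rule, and this rule satisfies the full continuity and locality axioms.*

(ii) *A projection rule is weakly regular and weakly local if and only if it is generated by*

$$F(v|u)=\sum_{i=1}^n f_i(v_i|u_i),\tag{3.2}$$

*where, for every $u\in S$, the functions $f_i(\cdot|u_i)$ form an admissible $n$-tuple with 0 at $u$. It then satisfies the full continuity and locality axioms.*

(iii) *The functions in (i) and (ii) are unique up to the transformations*

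$$f_i(x)\mapsto cf_i(x)+\mu(x-v_i^0),\qquad f_i(x|y)\mapsto cf_i(x|y)+\mu(x-y),$$

*respectively. Here $c>0$ and $\mu$ are constants common to all $i$, and $\mu=0$ unless $S=\Delta_n$.*

(iv) *A rule as in (i) satisfies distinctness if and only if every $f_i$ is continuously differentiable and the restriction of $F$ to $S$ has no stationary point other than $v^0$. The last condition is automatic if $F$ is convex.*

**Example 1.** On $R^n$, the elastic net function $F(v)=\sum(|v_i|+v_i^2/2)$ [cf. Zou and Hastie (2005)] is admissible. Its rule selects $e_1$ from every hyperplane $2v_1+\theta v_2=2$ with $|\theta|\le1$, so distinctness fails. On $R_+^n$ or $\Delta_n$, the function $I(v\|u)+\sum|v_i-u_i|$ generates a projection rule that is covered by (ii) and is not regular.

**Example 2.** The vertex condition cannot be omitted, even for smooth functions. On $\Delta_n$, let $c=1+\log2$ and

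$$f_1(x)=x\log x-(1-x)\log(1-x)+c(1-x),\qquad f_j(x)=x\log x\quad(j\ge2).$$

Write $v=(1-s,sp)$ with $p\in\Delta_{n-1}$, and let $h(p)$ be the entropy of $p$. Then

$$F(v)=(1-s)\log(1-s)+s\,(c-h(p)).$$

This function is strictly convex in $v$, because $-sh(p)$ is convex in $v$ and strictly convex when $s$ is fixed. Its minimum is attained at $1-s=2/(n-1)$ with $p$ uniform. After a common linear term and constants are added, the $f_i$ form a standard $n$-tuple in the sense of Csiszár (1991), Definition 8. But if $h(p)\le\log2$, then $\partial F/\partial s>0$ on $(0,1)$, so $F$ has no minimum on the line with this $p$. Thus, for $S=\Delta_n$, the converse assertion of Csiszár's Theorem 1 also requires the vertex condition. His direct assertion is not affected.

The nonsmooth rules disappear under either postulate of Definition 4.

**Theorem 2.** *Let $n$ be as in Theorem 1, and consider weakly regular, weakly local rules.*

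(i) *A composition-consistent selection rule is generated by $\|v-v^0\|^2$ if $S=R^n$, and by $I(v\|v^0)$ otherwise, with $v^0$ decomposable. A composition-consistent projection rule is generated by $\|v-u\|^2$ or $I(v\|u)$, respectively.*

(ii) *A transitive projection rule is regular and local. Consequently, it is generated by a Bregman (1967) divergence*

$$\sum_{i=1}^n\big(\varphi_i(v_i)-\varphi_i(u_i)-\varphi_i'(u_i)(v_i-u_i)\big),$$

*where the $\varphi_i$ are continuously differentiable and $\sum\varphi_i(v_i)$ is strictly convex on $S$.*

In particular, on $\Delta_n$ with $n=m_1m_2\ge6$, maximum entropy is the only weakly regular, weakly local, composition-consistent selection rule with uniform $v^0$. By (ii), Csiszár's Theorem 4 on invariant transitive rules also holds under Definitions 2 and 3.

**Theorem 3.** *On each of $R^2$, $R_+^2$ and $\Delta_4$ there is a regular, local selection rule that is not generated by any admissible $n$-tuple.*

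**Remark.** Continuity cannot simply be deleted either. On $R^n$, lexicographic minimization of $(|v_1|,\dots,|v_n|)$ is consistent and local. It selects $\varepsilon^{-1}e_2$ from the hyperplane $v_1+\varepsilon v_2=1$ for $\varepsilon\ne0$, so it is discontinuous.

## 4. Basic lemmas

For a selection rule $\Pi$, define $\tau$ by

$$\Pi(\ell(v,d))=v+\tau(v,d)\,d.$$

Then $\tau(v+td,d)=\tau(v,d)-t$ and $\tau(v,\lambda d)=\tau(v,d)/\lambda$. We call $d$ a *descent vector* at $v$ if $\tau(v,d)>0$, and *neutral* at $v$ if $\tau(v,d)=0$. Weak locality says that $\tau(v,d)$ depends only on $v_J$ and $d$ when $d\in T_J$ and $|J|\le r+1$. We then also write $\tau(v_J,d)$.

Let $\Gamma$ be the group of maps $t\mapsto ct+\mu$ with $c>0$, where $\mu=0$ if $r=1$. It acts on vectors componentwise, and $x\sim y$ means that $x=\gamma y$ for some $\gamma\in\Gamma$. A vector is *generic* if its components are nonzero ($r=1$) or pairwise distinct ($r=2$). For generic $y$, any $r$ components of $\gamma y$ determine $\gamma$.

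If $K$ is a set of $r$ indices, $e_K$ denotes a spanning vector of $T_K$, namely $\pm e_j$ or $\pm(e_j-e_k)$.

The first assertion below is Lemma 1 of Csiszár (1991), whose proof used continuity in every dimension.

**Lemma 1.** *Let $\Pi$ be weakly regular. Every $L\in\mathscr L$ other than $S$ lies in a hyperplane $H$ with $\Pi(H)=\Pi(L)$. Moreover, $\Pi$ satisfies the full continuity axiom; in particular, $\tau$ is continuous.*

*Proof.* Fix $p\in L$, and let $W\subset T$ be the space of vectors orthogonal to $L$. For $a$ in the unit sphere of $W$, let $t(a)$ be the orthogonal projection of $\Pi(H(a,p))-p$ onto $W$. Then $t$ is continuous, $t(-a)=t(a)$ and $a\cdot t(a)=0$.

If $\dim W=1$, then $t=0$. If $\dim W\ge2$ and $t$ had no zero, $t/\|t\|$ would be homotopic to the identity through $a\cos\theta+(t(a)/\|t(a)\|)\sin\theta$. This is impossible, because an even self-map of a sphere factors through the double covering of projective space and so has degree 0 modulo 2. Hence $\Pi(H(a,p))\in L$ for some $a$, and consistency gives the first assertion.

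Now let $L_k\to L$ in a fixed dimension. Choose $p_k\in L_k$ tending to $p\in L$, and unit vectors $a_k$ with $L_k\subset H(a_k,p_k)$ and $\Pi(L_k)=\Pi(H(a_k,p_k))$. Along any subsequence on which $a_k\to a$, we have $L\subset H(a,p)$ and $\Pi(L_k)\to\Pi(H(a,p))$. This limit belongs to $S$ and is a limit of points of the $L_k$, so it belongs to $L$. By consistency it equals $\Pi(L)$. □

**Lemma 2.** *Let $\Pi$ be weakly regular. There are a set $S'\subset S$ with null complement and a continuous map $a:S'\to T$, with generic values, such that*

$$\operatorname{sign}\tau(v,d)=-\operatorname{sign}\,(a(v)\cdot d),\qquad v\in S',\ 0\neq d\in T.\tag{4.1}$$

*Proof.* Fix $v\ne v^0$. Let $N(v)$ be the set of unit vectors $a\in T$ with $\Pi(H(a,v))=v$ and $a\cdot(v-v^0)>0$. By consistency, a hyperplane selecting $v$ does not contain $v^0$, so it has a normal in $N(v)$. Lemma 1 applied to $\{v\}$ shows that $N(v)\neq\emptyset$. We claim that

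$$\tau(v,d)>0\quad\Longrightarrow\quad a\cdot d<0\ \text{ for all }a\in N(v).\tag{4.2}$$

For $b\in T\setminus\{0\}$, put $t(b)=\Pi(H(b,v))-v$, and let $\Omega=\{b:t(b)\ne0\}$. If $b\in\Omega$, consistency gives $\tau(v,t(b))=1$. Again by consistency, no hyperplane containing $\ell(v,t(b))$ selects $v$. Therefore

$$b\in\{b'\in T\setminus\{0\}:b'\cdot t(b)=0\}\subset\Omega.\tag{4.3}$$

So $\Omega$ is a union of codimension-one subspaces of $T$ with the origin removed. Since $\dim T\ge3$, each of these sets is connected and any two of them meet. Hence $\Omega$ is connected.

Let $a\in N(v)$. As $a\notin\Omega$, (4.3) shows that the continuous function $a\cdot t(b)$ has no zero on $\Omega$. For $b$ orthogonal to $v-v^0$ we have $t(b)=v^0-v$, and the function is negative there. It is therefore negative throughout $\Omega$. If $\tau(v,d)>0$, Lemma 1 provides $b$ with $t(b)=\tau(v,d)d$. This proves (4.2).

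For fixed $d$, the set $\{v:\tau(v,d)=0\}$ is closed in $S$ and meets each line parallel to $d$ in one point. It is null by Fubini's theorem. Let $S'$ consist of the points at which no nonzero rational $d\in T$ is neutral. Then $S\setminus S'$ is null and contains $v^0$.

Let $v\in S'$. Two different elements $a,a'$ of $N(v)$ would be linearly independent, so some rational $d\in T$ would satisfy $a\cdot d>0>a'\cdot d$. By (4.2), applied to $d$ and $-d$, this $d$ would be neutral. Thus $N(v)$ has a single element $a(v)$.

When $\tau(v,d)\ne0$, (4.1) follows from (4.2). When $\tau(v,d)=0$, Lemma 1 shows that $\ell(v,d)\subset H(a(v),v)$, so (4.1) holds again. The vector $a(v)$ is generic because no $e_K$ is neutral. Finally, if $v_k\to v$ within $S'$, every limit point of $a(v_k)$ belongs to $N(v)$ by Definition 2. Hence $a$ is continuous. □

Below, $g_J(x)$ stands for $(g_i(x_i))_{i\in J}$, and $g(v)$ for $(g_1(v_1),\dots,g_n(v_n))$.

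**Lemma 3.** *Let $U\subset R^J$ be open and convex.*

(i) *Let $h$ be measurable on $U$, and let $I\subset J$. Suppose that, for each $j\in I$, $h$ agrees a.e. with a function not depending on $x_j$. Then $h$ agrees a.e. with a measurable function of $x_{J\setminus I}$.*

(ii) *Let $|J|\ge r+1$, and let $g_i,\tilde g_i$ be measurable. Suppose that, a.e. on $U$, $g_J(x)$ is generic and $\tilde g_J(x)=c(x)g_J(x)+\mu(x)\mathbf 1$, with $\mu=0$ if $r=1$. Then $c$ and $\mu$ are a.e. constant.*

*Proof.* (i) The distributional derivatives of $\arctan h$ with respect to $x_j$, $j\in I$, vanish, and the sections of $U$ with $x_{J\setminus I}$ fixed are connected.

(ii) The numbers $c(x)$ and $\mu(x)$ can be computed from any $r$ components, and so without using any prescribed $x_j$. Apply (i) with $I=J$. □

Now suppose that $\Pi$ is also weakly local. For $|J|=r+1$ or $r+2$, call $x\in S_J$ *good* if $x=v_J$ for some $v\in S'$. Almost every $x$ is good. For good $x$, let $A_J(x)$ be the $\sim$-class of $a(v)_J$.

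This class does not depend on the choice of $v$. For $|J|=r+1$, weak locality and (4.1) show that $x$ determines the sign of $a(v)\cdot d$ for all $d\in T_J$, and these signs determine the class. For $|J|=r+2$, cover $J$ by two sets of size $r+1$ and use their $r$ common indices. Functions formed from these classes are measurable by Fubini's theorem, provided that any variables held fixed are chosen outside a null set.

**Lemma 4.** *If $\Pi$ is weakly regular and weakly local, there are measurable functions $g_1,\dots,g_n$ on $V$ such that $g(v)\sim a(v)$ for a.e. $v\in S$.*

*Proof.* Let $I=\{1,\dots,r+1\}$. We first find $g_i$, $i\in I$, such that

$$g_I(x)\in A_I(x)\quad\text{for a.e. }x\in S_I.\tag{4.4}$$

Suppose $r=1$. Fix $s$ such that $(x_1,x_2,s)$ is good for a.e. $(x_1,x_2)$. The sign $\sigma$ of $a_3$ is determined by $v_3=s$. For $i=1,2$, define $g_i$ by $(g_i(x_i),\sigma)\in A_{i3}(x_i,s)$. The element of $A_{123}(x_1,x_2,s)$ with last component $\sigma$ is then $(g_1(x_1),g_2(x_2),\sigma)$, which proves (4.4).

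Suppose $r=2$, and let $U_\varepsilon=\{x\in R_+^3:x_1+x_2+x_3<1-\varepsilon\}$. Choose $s,t>0$ with $s+t<\varepsilon$ such that, for a.e. $x\in U_\varepsilon$, the points

$$(x_1,x_2,s,t)\in S_{1245},\qquad(x_2,x_3,s,t)\in S_{2345},\qquad(x_1,x_2,x_3,s)\in S_{1234}$$

are good. The sign $\sigma$ of $a_5-a_4$ is determined by $(v_4,v_5)=(s,t)$. For $i=1,2,3$, define $g_i=g_i(x_i)$ by $(g_i,0,\sigma)\in A_{i45}(x_i,s,t)$. Then $(g_1,g_2,0,\sigma)\in A_{1245}$ and $(g_2,g_3,0,\sigma)\in A_{2345}$, and hence

$$(g_1,g_2,0)\in A_{124},\qquad(g_2,g_3,0)\in A_{234}.$$

By the first relation, $A_{1234}(x,s)$ has an element $(g_1,g_2,z,0)$. By the second, and since $g_2\ne0$, we have $z=g_3$. Thus (4.4) holds on $U_\varepsilon$.

By Lemma 3(ii), a solution for a smaller $\varepsilon$ can be changed by an element of $\Gamma$ so as to extend a given solution a.e. Taking $\varepsilon=1/2,1/3,\dots$ gives (4.4) on all of $S_I$.

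In either case, let $k\notin I$ and $J=I\cup\{k\}$. For a.e. $x\in S_J$ there is a unique $h(x)$ with $(g_I(x_I),h(x))\in A_J(x)$. For any $j\in I$, this number is already determined by $A_{J\setminus\{j\}}$ and the $r$ values $g_i(x_i)$, $i\in I\setminus\{j\}$. So it does not depend on $x_j$. By Lemma 3(i), $h(x)=g_k(x_k)$ a.e. for some $g_k$. For a.e. $v$, the unique element of $\Gamma$ taking $a(v)_I$ to $g_I(v_I)$ now takes $a(v)$ to $g(v)$. □

**Lemma 5.** *The functions in Lemma 4 are locally essentially bounded on $V$. If $S\ne R^n$, then $g_i(x)\to-\infty$ as $x\to0$ outside a null set.*

*Proof.* Fix $i$ and $x_0\in V$. Let $K$ be a set of $r$ indices other than $i$, and put $J=K\cup\{i\}$. Choose $y\in S_K$ such that $(x_0,y)\in S_J$ and $g_J(x,y)\in A_J(x,y)$ for a.e. $x$ with $(x,y)\in S_J$. Orient $e_K$ so that $\alpha=g_K(y)\cdot e_K>0$.

If $r=1$, put $d'=e_i$ and $\beta=0$. If $r=2$, put $d'=e_i-e_j$ and $\beta=-g_j(y_j)$, where $j\in K$. For a.e. $x$, (4.1) gives

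$$\operatorname{sign}\tau\big((x,y),\lambda d'+Me_K\big)=-\operatorname{sign}\big(\lambda(g_i(x)+\beta)+M\alpha\big),\qquad(\lambda,M)\ne(0,0).\tag{4.5}$$

In particular, $\tau((x,y),e_K)<0$. This holds for every $x$, including $x_0$, by weak locality. By continuity there is $\delta>0$ such that $\tau((x,y),e_K\pm\delta d')<0$ for $x$ near $x_0$. Then (4.5) gives $|g_i(x)+\beta|<\alpha/\delta$ a.e. near $x_0$.

Now let $S\ne R^n$, fix $M$, and put $d=d'+Me_K$, so that $d_i=1$. Take a boundary point $p$ of $S$ with $p_i=0$, $p_K=y$ and all other coordinates positive. Take $p^x\in S$ with $p^x_J=(x,y)$ and $p^x\to p$ as $x\to0$. For a fixed small $t>0$ we have $p+td\in S$, and

$$\tau(p^x,d)=t+\tau(p^x+td,d)\longrightarrow t+\tau(p+td,d).$$

The limit is the $i$th coordinate of $\Pi(\ell(p+td,d))$, which is positive. By (4.5), $g_i(x)<-\beta-M\alpha$ for a.e. sufficiently small $x$. Since $M$ was arbitrary, the assertion follows. □

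The next lemma belongs to the theory of separable quasiconvex functions of Debreu and Koopmans (1982). For smooth functions, its convexity assertion was stated without proof by Csiszár (1991). The first step of the proof below follows his argument at (5.21).

**Lemma 6.** *Let $r=1$, let the $f_i$ be continuous with $f_i(v_i^0)=0$, and let $F$ in (3.1) be nonnegative and strictly quasiconvex. Then every $f_i$ is convex with unique minimizer $v_i^0$, and at most one $f_i$ is not strictly convex.*

*Proof.* Each $f_i$ is strictly monotone on either side of its minimizer $v_i^0$. Put $\varphi=f_i$ and $\psi=f_j$, where $j\ne i$.

First, $\psi(y)\to\infty$ as $y\to\infty$. Otherwise, choose $x\ne v_i^0$ and $y>v_j^0$ with $\varphi(x)+\psi(y)>\psi(\infty)$. For $Y>y+1$, the function $\varphi+\psi$ is at most $\varphi(x)+\psi(y)$ on the segment from $(x,y)$ to $(v_i^0,Y)$. Evaluate it where the second coordinate is $y+1$ and let $Y\to\infty$. This gives $\psi(y+1)\le\psi(y)$, which is false. Hence the increasing branch of $\psi$ has an increasing, unbounded inverse $\chi$ on $[0,\infty)$.

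If $\varphi$ is not convex, there are $x_1,x_2$ with $\varphi(x_1)\le\varphi(x_2)$ at which midpoint convexity fails. Put

$$s=\varphi(x_2)-\varphi(x_1),\qquad\rho=\varphi(x_2)-\varphi\big((x_1+x_2)/2\big).$$

Then $0<\rho<s/2$. For $z\ge0$, the function $\varphi+\psi$ has the same value at $(x_1,\chi(z+s))$ and at $(x_2,\chi(z))$. Quasiconvexity at their midpoint yields

$$\chi(z)+\chi(z+s)\le2\chi(z+\rho).$$

Integrating over $0\le z\le Z$, we obtain a constant $C$, independent of $Z$, such that

$$C\ge\int_{Z+\rho}^{Z+s}\chi-\int_Z^{Z+\rho}\chi\ge(s-2\rho)\chi(Z+\rho).$$

This contradicts the unboundedness of $\chi$, so $\varphi$ is convex. If two of the functions had affine pieces, both slopes would be nonzero and $F$ would be constant on a segment. □

For projection rules we need a noncommutative variant of Csiszár's Lemma 4.

**Lemma 7.** *Let $\kappa_{ij}:S_{ij}\to\Gamma$, $i\ne j$, satisfy $\kappa_{ji}(y,x)=\kappa_{ij}(x,y)^{-1}$ and*

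$$\kappa_{ij}(x,y)\kappa_{jk}(y,z)=\kappa_{ik}(x,z),\qquad(x,y,z)\in S_{ijk},$$

*for distinct $i,j,k$. Then $\kappa_{ij}(x,y)=h_i(x)^{-1}h_j(y)$ for suitable $h_i:V\to\Gamma$.*

*Proof.* Join $(i,x)$ to $(j,y)$ when $i\ne j$ and $(x,y)\in S_{ij}$. The resulting graph is connected. It suffices to show that the product of the $\kappa$'s along every closed walk is the identity, for then $h_i(x)$ can be defined as the product along any walk from a fixed vertex to $(i,x)$.

Suppose that the walk contains consecutive vertices $(i,x),(n,z),(j,y)$. If there is an index $k\notin\{i,j,n\}$, replace $(n,z)$ by $(k,t)$, with $t$ sufficiently small when $r=2$. Otherwise $n=3$, $r=1$ and $i\ne j$, and we delete $(n,z)$. Neither operation changes the product.

We may thus assume that no vertex has index $n$. For one suitable $t$, every factor then equals $\kappa_{ni}(t,x)^{-1}\kappa_{nj}(t,y)$, and the product telescopes. □

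An admissible $F$ is strictly quasiconvex also in case (a). Indeed, otherwise this convex function would be constant on a segment. Only the exceptional coordinate could vary there, and its $f_i$ would be constant on an interval, which is impossible.

Hence, if an admissible $F$ generates $\Pi$, it increases strictly along each line as one moves away from the selected point. In particular,

$$\tau(v,d)>0\iff F(v+td)<F(v)\ \text{ for all small }t>0.\tag{4.6}$$

**Lemma 8.** *Let a weakly regular, weakly local rule be generated by an admissible $n$-tuple.*

(i) *Suppose that $f_i$ is not continuously differentiable. Then there are $v\in S$ and $J\ni i$, $|J|=r+1$, with two properties. The vectors in $T_J$ that are neutral at $v$ include a nonempty open subset of $T_J$. For $j\in J\setminus\{i\}$, the vector $e_j$ (if $r=1$) or $e_j-e_i$ (if $r=2$) is not neutral at $v$.*

(ii) *Suppose that all $f_i$ are continuously differentiable and $v$ is a stationary point of $F$ on $S$. Then every nonzero $d\in T_J$, $|J|=r+1$, is neutral at $v$.*

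*Proof.* (i) A locally Lipschitz function whose derivative has an essential limit at every point is continuously differentiable. So at some $x\in V$, the essential lower and upper limits $p,q$ of $f_i'$ satisfy $p<q$.

Let $J=K\cup\{i\}$, where $|K|=r$ and $i\notin K$. Choose $y$ with $(x,y)\in S_J$ such that the derivatives $f_j'(y_j)$, $j\in K$, exist and form a generic vector. If $r=2$, require also that both be less than $p$; steepness makes this possible. Take $v$ with $v_J=(x,y)$.

The functionals

$$\lambda_\xi(d)=\xi d_i+\sum_{j\in K}f_j'(y_j)d_j,\qquad\xi=p,q,$$

are linearly independent on $T_J$: their difference is nonzero and vanishes at $e_K$, while neither of them does. If $\tau(v,d)>0$, then $\tau((x',y),d)>0$ for all $x'$ near $x$, and (4.6) gives $\lambda_p(d)\le0$ and $\lambda_q(d)\le0$. Therefore every $d$ in the nonempty open set $\{\lambda_p\lambda_q<0\}$ is neutral.

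If $r=1$, the derivative of $F$ along $e_j$ is nonzero. If $r=2$, then as $t\downarrow0$,

$$F(v+t(e_j-e_i))-F(v)\le t\,(f_j'(y_j)-p)+o(t)<0.$$

This proves the second property.

(ii) If $r=1$, convexity gives $v=v^0$, and consistency applies. Let $r=2$, and suppose that $\tau(v,d)>0$ for some $d\in T_J$. At least two indices lie outside $J$. Making one of these coordinates small, we obtain by steepness a nonstationary $w\in S$ with $w_J=v_J$. All vectors in $T$ near $d$ are descent vectors at $w$, so $\operatorname{grad}F(w)\cdot d<0$. But this number equals $\operatorname{grad}F(v)\cdot d=0$. □

## 5. Proof of the main results

**Proof of Theorem 1.** (i) *Necessity.* Take the functions $g_i$ of Lemma 4 and set

$$f_i(x)=\int_{v_i^0}^xg_i(t)\,dt.$$

By Lemma 5 the $f_i$ are locally Lipschitz, and they are steep if $S\ne R^n$.

Fix $d\in T\setminus\{0\}$. By Fubini's theorem, Lemma 4 and (4.1), almost every line parallel to $d$ satisfies

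$$\operatorname{sign}\frac{d}{dt}F(v+td)=\operatorname{sign}\big(t-\tau(v,d)\big)\quad\text{for a.e. }t.\tag{5.1}$$

In particular, $F$ is constant on no open subset of $S$. Approximating an arbitrary line by such lines, and using the continuity of $F$ and $\tau$, we obtain

$$\tau(p,q-p)>1\quad\Longrightarrow\quad F(q)\le F(p).\tag{5.2}$$

The inequality is in fact strict. For every $w$ near $(p+q)/2$, continuity gives $\tau(p,w-p)>1$ and $\tau(w,q-w)>1$. Hence $F(p)\ge F(w)\ge F(q)$, and $F(p)=F(q)$ would make $F$ constant on an open set.

Thus, on every line, $F$ increases strictly as one moves away from the selected point. So $F$ is strictly quasiconvex and attains a minimum on every line.

If $w\in L$ and $w\ne\Pi(L)$, consistency shows that $\Pi(L)$ is selected from the line through these two points. Therefore $F(w)>F(\Pi(L))$, and $F$ generates $\Pi$. Taking $L=S$ gives $F\ge0$. Admissibility is now immediate if $r=2$, and follows from Lemma 6 if $r=1$.

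*Sufficiency.* Let the $n$-tuple be admissible. At an infinite end of a line, $F$ tends to $\infty$ by convexity. At a finite end other than a vertex of $\Delta_n$, some coordinates tend to 0 and the others stay in compact subsets of $V$. By steepness, $F$ increases toward that end. Together with the vertex condition, this shows that $F$ attains a minimum on every line. By strict quasiconvexity, it increases strictly on both sides of the minimizer.

Suppose that $F$ has no minimum on some $L\in\mathscr L$. Then there is a minimizing sequence $z_k$ that either tends to a boundary point $z$ of $S$, or tends to infinity with $z_k/\|z_k\|\to d$. For each $w\in L$, we have $F\le F(w)$ on $[w,z_k]$ for large $k$. Passing to the limit, $F\le F(w)$ on $[w,z)$, or on the ray from $w$ in direction $d$. Apply this to all points of one such segment or ray. It follows that $F$ is nonincreasing toward an end of a line, a contradiction. So a minimizer exists, and it is unique by strict quasiconvexity.

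The resulting rule is consistent. It is local because a sum is minimized separately on the two factors of a product set.

For continuity, let $(a_k,v_k)\to(a,v)$, and write $H_k=H(a_k,v_k)$, $H=H(a,v)$ and $z=\Pi(H)$. Choose $z_k\in H_k$ tending to $z$, and a small closed ball $B\subset S$ centered at $z$. Suppose that $\Pi(H_k)\notin B$ infinitely often. The segment from $z_k$ to $\Pi(H_k)$ then crosses the relative boundary of $B$ at a point $y_k$ with $F(y_k)\le F(z_k)$. A limit point $y$ of the $y_k$ satisfies $y\in H$, $y\ne z$ and $F(y)\le F(z)$, which is impossible. Hence the rule is weakly regular, and Lemma 1 gives full continuity.

(ii) Sufficiency, including full continuity and locality, follows from the preceding argument. For necessity, let $g_1^u,\dots,g_n^u$ be the functions of Lemma 4 for $\Pi(\cdot|u)$. We identify functions that agree a.e. By part (i), no $g_i^u$ is constant, and $\Gamma$ acts freely on nonconstant functions.

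We claim that, for $|J|\le r+1$,

$$u_J=u'_J\quad\Longrightarrow\quad\text{there is one }\gamma\in\Gamma\text{ with }g_i^{u'}=\gamma g_i^u\text{ for all }i\in J.\tag{5.3}$$

If $|J|=r+1$, weak locality and (4.1) give $g_J^{u'}(x)\sim g_J^u(x)$ a.e. on $S_J$, and Lemma 3(ii) applies. For smaller $J$, join $u$ to $u'$ by finitely many steps, each changing at most $r$ coordinates, all outside $J$. (In the simplex, transfer mass from a coordinate that is too large to one that is too small.) Each step fixes at least $n-r\ge r+1$ coordinates, including those in $J$. So the first case applies to each step, and (5.3) follows.

By (5.3), the orbit of $g_i^u$ depends only on $u_i$. Choose a representative $\xi_i^{u_i}$ of this orbit, and write $g_i^u=\gamma_i(u)\xi_i^{u_i}$. Again by (5.3),

$$\kappa_{ij}(u_i,u_j)=\gamma_i(u)^{-1}\gamma_j(u)$$

depends only on $(u_i,u_j)$. These functions satisfy the hypotheses of Lemma 7. With the $h_i$ given by that lemma, $\gamma(u)=\gamma_i(u)h_i(u_i)^{-1}$ is independent of $i$. Put

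$$g_i(\cdot|y)=h_i(y)\xi_i^y,\qquad f_i(x|y)=\int_y^xg_i(t|y)\,dt.$$

Then $g_i^u=\gamma(u)g_i(\cdot|u_i)$ for every $i$. For each $u$, the functions $f_i(\cdot|u_i)$ thus arise from the admissible $n$-tuple of part (i) by a transformation as in (iii). Such a transformation preserves admissibility and multiplies $F$ on $S$ by a positive constant. This proves (ii).

(iii) The stated transformations do not change the rule. Conversely, let an admissible $n$-tuple $(\tilde f_i)$ generate $\Pi$, and let $g$ be as in Lemma 4. By (4.1) and (4.6), for a.e. $v$ we have $\operatorname{grad}\tilde F(v)\cdot d\le0$ whenever $d\in T$ and $g(v)\cdot d<0$. Hence

$$\operatorname{grad}\tilde F(v)=c(v)g(v)+\mu(v)\mathbf 1,$$

with $c(v)\ge0$, and $\mu(v)=0$ if $r=1$. Apply Lemma 3(ii) on $S_J$ for each $J$ of size $r+1$. Sets sharing $r$ indices give the same constants, so $\tilde f_i'=cg_i+\mu$ a.e. for all $i$. Here $c>0$ because $\tilde F$ is not constant. Integration gives the assertion for selection rules.

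For projection rules, we obtain for each $u$ an element $\gamma(u)\in\Gamma$ with $\tilde f_i'(\cdot|u_i)=\gamma(u)f_i'(\cdot|u_i)$ for all $i$. As the action is free, any one coordinate of $u$ determines $\gamma(u)$. The steps used for (5.3) then show that $\gamma(u)$ is constant.

(iv) Under the stated conditions, a hyperplane selecting $v\ne v^0$ must be the tangent hyperplane of the level set of $F$ at $v$. This gives distinctness.

Conversely, assume distinctness. For $v\ne v^0$, exactly one hyperplane selects $v$. By Lemma 1 and consistency, the neutral vectors at $v$ are precisely the nonzero vectors parallel to it. At $v^0$ all vectors are neutral. So at every point the neutral vectors, together with 0, form a linear space. Lemma 8(i) now shows that all $f_i$ are continuously differentiable. Since the spaces $T_J$ with $|J|=r+1$ span $T$, Lemma 8(ii) excludes stationary points other than $v^0$. □

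**Proof of Theorem 2.** (i) Let a composition-consistent selection rule be generated by an admissible tuple $(f_{ij})$. Put $\theta(t)=t$ if $S=R^n$ and $\theta(t)=e^t$ otherwise, and let $G_{ij}=f_{ij}'\circ\theta$. Fix $i\ne k$ and $j\ne l$. If $r=1$, let $U=R^3$. If $r=2$, let $U$ be the open convex set

$$\{(\alpha,\beta,\eta):e^\alpha+e^\beta+e^\eta+e^{\beta+\eta-\alpha}<1\}.$$

For each point of $U$ there is a decomposable $v\in S$ with

$$v_{ij}=\theta(\alpha),\quad v_{il}=\theta(\beta),\quad v_{kj}=\theta(\eta),\quad v_{kl}=\theta(\beta+\eta-\alpha).$$

In the simplex, $n\ge5$ provides a further row or column to carry the remaining mass. The line through $v$ in direction $e_{ij}+e_{kl}-e_{il}-e_{kj}$ lies in $L_v$, so $v$ minimizes $F$ on it. Therefore

$$G_{ij}(\alpha)+G_{kl}(\beta+\eta-\alpha)=G_{il}(\beta)+G_{kj}(\eta)\quad\text{a.e. on }U.$$

Differentiating in $\beta$ in the sense of distributions gives $G_{kl}'(\beta+\eta-\alpha)=G_{il}'(\beta)$. This distribution is annihilated by $\partial_\alpha$, $\partial_\eta$ and $\partial_\alpha+\partial_\beta$, so it is constant. Each of the four arguments ranges over all of $\theta^{-1}(V)$. Thus $G_{kl}$ and $G_{il}$ are a.e. affine with the same slope. Differentiating in $\eta$ gives the same conclusion for $G_{kl}$ and $G_{kj}$. Consequently,

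$$f_{ij}'(x)=c\,\theta^{-1}(x)+b_{ij}\tag{5.4}$$

with a common constant $c$. We have $c>0$ because $F$ has a strict minimum. As that minimum is at $v^0$, the function $F$ equals $\frac c2\|v-v^0\|^2$ or $cI(v\|v^0)$ on $S$. The set $L_{v^0}$ contains a decomposable vector, which must be selected, so $v^0$ is decomposable.

For a projection rule, every $y\in V$ is the $(i,j)$ entry of some decomposable $u\in S$. By (5.4), every $f_{ij}(\cdot|y)$ is therefore smooth and strictly convex. By Theorem 1(ii) and (iv), the rule is regular and local. Theorem 5 of Csiszár (1991) states that a regular, local, composition-consistent projection rule is generated by $\|v-u\|^2$ on $R^n$ and by $I(v\|u)$ otherwise.

(ii) Let the rule be transitive and generated by (3.2). Fix $u$. In what follows, neutrality refers to $\Pi(\cdot|u)$.

*Step 1.* Let $v\in S$ and $|J|=r+1$. We show that there is $c>0$ such that, with

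$$D_k=f_k(\cdot|v_k)-cf_k(\cdot|u_k),$$

the function $\sum_{k\in J}D_k(w_k)$ is constant on $\ell(v,d)$ for every $d\in T_J$ that is neutral at $v$.

Choose a set $K$ of $r$ indices disjoint from $J$. The assertion involves only $v_J$, so we may replace $v$ by $\Pi(\ell(v,e_K)|u)$. The set $L$ of points $v+sd+te_K$ in $S$ is a rectangle in the coordinates $(s,t)$. On it,

$$F(\cdot|u)=\varphi(s)+\psi(t),\qquad F(\cdot|v)=\tilde\varphi(s)+\tilde\psi(t),$$

where $\varphi$ and $\tilde\varphi$ collect the terms with indices in $J$. Each of the four functions has a strict minimum at 0, and $\psi,\tilde\psi$ do not depend on $d$.

Thus $\Pi(L|u)=v$. By transitivity, $\Pi(\cdot|u)$ and $\Pi(\cdot|v)$ agree on all lines in $L$. By (4.6), the two gradients on $L$ are linearly dependent wherever both exist, that is,

$$\tilde\varphi'(s)\psi'(t)=\varphi'(s)\tilde\psi'(t).$$

Fix $t$ at which $\psi$ and $\tilde\psi$ are differentiable and $\psi'(t)\ne0$, and put $c=\tilde\psi'(t)/\psi'(t)$. Then $\tilde\varphi-c\varphi$ is constant, and $c$ is independent of $d$. Since $\varphi$ and $\tilde\varphi$ both have a strict minimum at 0, we have $c>0$.

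*Step 2.* Every $f_i(\cdot|u_i)$ is continuously differentiable. Otherwise, take $v$ and $J$ from Lemma 8(i). There is a nonempty open convex cone $O\subset T_J$ of neutral vectors on which no coordinate $d_k$, $k\in J$, vanishes. By Step 1, $\sum_{k\in J}D_k$ is constant on the planar convex set $C=S\cap(v+O)$.

If $r=1$, it follows that $D_k'=0$ a.e. on the $k$th projection of $C$. If $r=2$, then $D_k'(w_k)=D_l'(w_l)$ a.e. on $C$ for $k,l\in J$. Any two of the three coordinates parametrize $C$, so by Lemma 3(i) all $D_k'$ equal one constant a.e. on the respective projections. In both cases the $k$th projection is an interval with endpoint $v_k$, lying on the side given by the sign of $d_k$ on $O$.

Choose $j\in J\setminus\{i\}$, requiring $d_id_j<0$ on $O$ if $r=2$. Let $e$ be $\pm e_j$ if $r=1$, or $\pm(e_j-e_i)$ if $r=2$, with its nonzero entries having the same signs as those of the vectors in $O$. Then $\sum_{k\in J}D_k$ is constant along $v+te$ for small $t\ge0$. Using $-O$ gives the same for small $t\le0$.

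Since $F(\cdot|v)$ is minimal at $v$, the function $F(\cdot|u)$ has a local minimum at $v$ on $\ell(v,e)$. By (4.6), $e$ is neutral at $v$, contrary to Lemma 8(i).

*Step 3.* The only stationary point of $F(\cdot|u)$ is $u$. If $r=1$, this follows from convexity. Let $r=2$, and let $v$ be stationary. By Lemma 8(ii) and Step 1, every triple $J$ has constants $c_J>0$ and $\mu_J$ such that

$$f_k'(\cdot|v_k)=c_Jf_k'(\cdot|u_k)+\mu_J\quad\text{near }v_k,\qquad k\in J.$$

At most one $f_k(\cdot|u_k)$ is affine near $v_k$. Two such functions would have equal slopes by stationarity, making $F(\cdot|u)$ constant on a segment. Hence triples sharing two indices have the same constants, and so all triples have the same $c$ and $\mu$. It follows that $F(\cdot|v)-cF(\cdot|u)$ is constant near $v$ in $S$. Then $v$ is a local minimizer of $F(\cdot|u)$, and strict quasiconvexity gives $v=u$.

By Theorem 1(ii) and (iv), the rule is regular and local. Theorem 3(i) of Csiszár (1991) states that every regular, local, subspace-transitive projection rule is generated by a Bregman divergence of the asserted form. □

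**Proof of Theorem 3.** Let $F_0(v)=\|v\|^2/2$ on $R^2$, and $F_0(v)=I(v\|n^{-1}\mathbf 1)$ on $R_+^2$ or $\Delta_4$. Choose a small closed ball $B\subset S$ on which $\operatorname{grad}F_0$ is generic. Let $b$ be a smooth function supported in $B$ whose derivative, at some point, is nonzero along a vector of $T$ orthogonal to $\operatorname{grad}F_0$. For small $\varepsilon>0$, the function $F=F_0+\varepsilon b$ is strictly convex and has generic gradient on $B$.

The function $F$ attains a minimum on every $L\in\mathscr L$, since it agrees with $F_0$ off $B$. The rule it generates is continuous by the argument in Theorem 1(i), where the bound on $n$ played no role. It satisfies distinctness because $F$ is smooth and convex. By the choice of $b$, it differs from the rule generated by $F_0$.

When $n=2r$, locality is a restriction only for $|J|=r$, with the factor $L_0$ a whole segment or line parallel to $e_J$. In that case the selected $v_J$ is determined by the vanishing of the derivative along $e_J$. This derivative has the same zeros for $F$ as for $F_0$. Hence the rule is local.

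Suppose that an admissible $\tilde F$ generated the same rule. Then

$$\operatorname{grad}\tilde F=c(v)\operatorname{grad}F_0+\mu(v)\mathbf 1\quad\text{a.e. outside }B,$$

with $\mu=0$ if $r=1$. Choose $\delta\in V$ below all coordinates of the points of $B$. Apply Lemma 3(ii) to each of the convex sets $\{v\in S:v_k<\delta\}$, parametrized in the simplex by the other three coordinates. These sets overlap, so they all give the same constants $c$ and $\mu$. On the $k$th set, every other coordinate ranges over all of $V$. Hence $\tilde F=cF_0+\text{const}$ on $S$, with $c>0$. Then $\tilde F$ generates the rule of $F_0$, a contradiction. □

## References

Bregman, L. M. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *U.S.S.R. Comput. Math. and Math. Phys.* **7** 200–217.

Csiszár, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Statist.* **19** 2032–2066.

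Csiszár, I. (2008). Axiomatic characterizations of information measures. *Entropy* **10** 261–273.

Debreu, G. and Koopmans, T. C. (1982). Additively decomposed quasiconvex functions. *Math. Programming* **24** 1–38.

Diasakos, T. and Gerasimou, G. (2022). Preference conditions for invertible demand functions. *American Economic Journal: Microeconomics* **14**(2) 113–138.

Lensberg, T. (1987). Stability and collective rationality. *Econometrica* **55** 935–961.

Paris, J. B. and Vencovská, A. (1990). A note on the inevitability of maximum entropy. *Internat. J. Approx. Reason.* **4** 183–223.

Peters, H. and Wakker, P. (1991). Independence of irrelevant alternatives and revealed group preferences. *Econometrica* **59** 1787–1801.

Shore, J. E. and Johnson, R. W. (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inform. Theory* **26** 26–37.

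Trésor, R., van de Laar, T. and de Vries, B. (2026). Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. Roy. Statist. Soc. Ser. B* **67** 301–320.
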